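\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rel}[1]{\mathbf{#1}}
\newcommand{\bC}{\rel{C}}
\newcommand{\bP}{\rel{P}}
\newcommand{\bB}{\rel{B}}
\newcommand{\bJ}{\rel{J}}
\newcommand{\bK}{\rel{K}}
\newcommand{\bL}{\rel{L}}
\newcommand{\bQ}{\rel{Q}}
\newcommand{\bR}{\rel{R}}
\newcommand{\bS}{\rel{S}}
\newcommand{\bT}{\rel{T}}
\newcommand{\bV}{\rel{V}}
\newcommand{\TP}{\rel{TP}}
\newcommand{\SP}{\rel{SP}}
\newcommand{\TPP}{\rel{TPP}}
\newcommand{\NTPP}{\rel{NTPP}}
\newcommand{\PON}{\rel{PON}}
\newcommand{\EC}{\rel{EC}}
\newcommand{\ECN}{\rel{ECN}}
\newcommand{\ECD}{\rel{ECD}}
\newcommand{\DC}{\rel{DC}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\CRA}{\mathrm{CRA}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\Val}{\mathrm{Val}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
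\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\Large\bf Every model of the Region Connection Calculus has an
infinite contact relation algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Li and Ying proved that the closed disks of the plane, together with
their complements, represent the eleven-atom relation algebra of the RCC11
composition table. They also proved that certain models of the Region
Connection Calculus (RCC) have infinite contact relation algebras. We take
up both questions for arbitrary RCC models. Our main result is that the
contact relation algebra of \emph{every} RCC model is infinite. Hence there
is no RCC model in which a finite refinement of RCC8 has an extensional
composition table. We also show that an RCC model contains a domain
representing the RCC11 algebra if and only if it contains a densely ordered
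chain of non-tangential proper parts. Such a domain is always closed under
complementation, and by the main result it is never closed under sums.
\end{abstract}

\section{Introduction}

The Region Connection Calculus (RCC) of Randell, Cui and Cohn \cite{RCC92}
describes space by a Boolean algebra of regions and a contact relation
$\bC$. Reasoning in this theory usually proceeds through a finite set of
jointly exhaustive and pairwise disjoint (JEPD) relations, such as RCC8 or
its refinement RCC11, and a composition table ({\bf CT}). The table lists
$\bT$ in the cell of $\bR$ and $\bS$ when $\bT$ meets $\bR\circ\bS$. It is
\emph{extensional} on a domain of regions if $\bR\circ\bS$ is always the
whole union of the listed relations.

The RCC8 table is not extensional in any RCC model \cite{LY03}. Bennett,
Isli and Cohn \cite{BIC97} had conjectured that such a failure might be
repaired by refining the relations. For RCC8 and a given model, this is
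possible exactly when the relation algebra generated by $\bC$, called the
\emph{contact relation algebra} (CRA), is finite.

Two kinds of lower bound for this algebra are known. Those of the first kind
hold in all models but are finite. D\"untsch, Schmidt and Winter
\cite{DSW01} found 25 JEPD relations in the CRA of each RCC model, and these
were split further by Mormann \cite{Mor01} and by Ghosh and Winter
\cite{GW14}. Those of the second kind are infinite but concern special
models. Mormann \cite{Mor03} used separable proper parts to show that the CRA
is infinite for a class of models including the Euclidean plane. Li, Li and
Ying \cite{LLY} proved this for the regular closed sets of $\mathbb R^n$, by
counting boundary components, and for a countable model
$\mathfrak B_\omega$, in which the powers of $\NTPP$ are distinct. In a
general model $\NTPP$ may be idempotent, and there may be no finite number of
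components or holes to count. For instance, D\"untsch and Winter \cite{DW04}
built a model in which every proper region has infinitely many holes.

There are positive results as well. The main theorem of \cite{LLY} says that
the RCC11 table is extensional on the closed disks of the plane and their
complements. The resulting relation algebra $\mathcal L$ is the
\emph{complemented closed disk algebra}. Li and Li \cite{LL06} gave a general
method for producing representations of $\mathcal L$, which covers Jordan
regions and their complements. The closing section of \cite{LLY} proposes to
go on to domains that also admit finite unions. D\"untsch and Li \cite{DL13}
later showed that the countable homogeneous Boolean contact algebra has a
finite CRA. That structure is closed under all Boolean operations, and it
satisfies every RCC axiom except the one saying that a region touches its
complement. To our knowledge it has remained open whether an RCC model can
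have a finite CRA.

We prove the following.
\begin{itemize}
\item The CRA of every RCC model is infinite (Theorem~\ref{thm:main}).
\item An RCC model contains a representation of $\mathcal L$ if and only if
it contains an $\NTPP$-chain ordered like the rationals
(Theorem~\ref{thm:rep}). No such representation is closed under sums
(Theorem~\ref{thm:sums}).
\end{itemize}
Thus we determine the models to which the representation theorem of
\cite{LLY} extends. We also show that it has no counterpart for a whole RCC
model, however the regions and the finitely many relations are chosen.

The proof of Theorem~\ref{thm:main} plays two sequences of relations against
each other. The first, $\bT_n$, consists of the pairs of regions obtainable
from an equal pair by $n$ elementary moves. When boundaries behave well, each
move changes the absolute value of a certain winding number by at most two,
so the sequence keeps growing. If it stops growing, then the points where
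boundaries behave badly must separate the space. This yields a region whose
boundary is a thin subset of a previously given boundary. Repeating the
argument gives arbitrarily long towers of such boundaries, and the second
sequence, $\bR_n$, measures the height of a tower.

Section 2 fixes notation and reduces the problem to models with the
interpolation property. Section 3 treats thin sets and towers, and Section 4
treats the moves and the winding number. The main theorem is proved in
Section 5. Section 6 concerns representations of $\mathcal L$, and Section 7
concludes.

\section{Contact relation algebras}

\subsection{RCC models}

We write $x+y$, $x\cdot y$ and $x'$ for the Boolean operations, and $x-y$ for
$x\cdot y'$.

\begin{defi}[\cite{Stell00,LLY}]
An \emph{RCC model} is a pair $\langle A,\bC\rangle$ satisfying the following
conditions, where $U=A\setminus\{0,1\}$.
\begin{itemize}
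\item[A1.] $A$ is a Boolean algebra and $U\neq\emptyset$.
\item[A2.] $\bC$ is a reflexive symmetric relation on $A\setminus\{0\}$.
\item[A3.] Every $x\in U$ is in contact with $x'$.
\item[A4.] A region is in contact with $y+z$ exactly when it is in contact
with $y$ or with $z$.
\item[A5.] Every member of $U$ is disconnected from some member of $U$.
\end{itemize}
\end{defi}

The element $0$ is in contact with nothing. We denote by $\CRA(A)$ the least
set of binary relations on $U$ that contains $\bC$ and the identity $1'$ and
is closed under the Boolean operations, composition $\circ$ and converse
$^\sim$. It contains the RCC11 relations and their unions; see \cite{DSW01}
and \cite[Section 2]{LLY}. In particular it contains the following.
\[
\begin{array}{ll@{\qquad}ll}
\bP: & x\le y, & \DC: & \text{not }\bC(x,y),\\
\ECD: & y=x', & \EC: & x\cdot y=0\text{ and }\bC(x,y),\\
\TPP: & x<y\text{ and }\bC(x,y'), & \NTPP: & \text{not }\bC(x,y').
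\end{array}
\]

For $x,y\in A$ write $x\ll y$ if $\bC(x,y')$ fails. On $U$ this is $\NTPP$.
The axioms give $0\ll0$, $1\ll1$ and
\begin{equation}\label{eq:ll}
\begin{gathered}
x\ll y\Rightarrow x\le y,\qquad w\le x\ll y\le z\Rightarrow w\ll z,\qquad
x\ll y\Rightarrow y'\ll x',\\
x_1\ll y_1\text{ and }x_2\ll y_2\ \Rightarrow\ x_1+x_2\ll y_1+y_2 .
\end{gathered}
\end{equation}
As in \cite{LLY}, a model is \emph{strong} if $\NTPP\circ\NTPP=\NTPP$.

\begin{lemma}\label{lem:strong}
If some RCC model has a finite CRA, then so does some strong RCC model.
\end{lemma}

\begin{proof}
Let $\CRA(A)$ be finite. The powers of $\NTPP$ decrease, so
$\NTPP^k=\NTPP^{2k}$ for some $k\geq1$. The $k$-fold composite $\ll^k$ on $A$
inherits the properties (\ref{eq:ll}). Its restriction to $U$ is $\NTPP^k$,
because an element lying between two members of $U$ is in $U$.

Let $\bC^*(x,y)$ mean that $x\ll^k y'$ fails. By (\ref{eq:ll}), $\bC^*$ is a
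symmetric relation on $A\setminus\{0\}$ satisfying A4. It contains $\bC$, so
it is reflexive and satisfies A3. Axiom A5 for $\bC$ says that each $x\in U$
has some $y\in U$ with $x\ll y$. Using this $k$ times gives A5 for $\bC^*$.
So $\langle A,\bC^*\rangle$ is an RCC model. Its non-tangential part relation
is $\NTPP^k$, so it is strong. On $U$ we have
$\bC^*=-(\NTPP^k\circ\ECD)$, so its CRA is contained in that of
$\langle A,\bC\rangle$.
\end{proof}

\subsection{Topological form of a strong model}

Let $\RC(X)$ be the Boolean algebra of regular closed subsets of a space $X$.
A strong model with the relation $\ll$ is a compingent algebra in the sense
of de Vries. His representation theorem, which does not assume that the
algebra is complete, gives the following when stated for regular closed sets.

\begin{prop}[{de Vries \cite[Chapter 1, Section 3]{deV62}}]\label{prop:dV}
A strong RCC model can be identified with a Boolean subalgebra $A$ of
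$\RC(X)$, for a compact Hausdorff space $X$, so that $\bC(x,y)$ holds iff
$x\cap y\ne\emptyset$, and the interiors of the members of $A$ form a base of
$X$.
\end{prop}

From here to the end of Section 4, $A$ is a strong model in this form, and a
\emph{region} is a member of $A$. By compactness, whenever a closed set $H$
lies in an open set $O$, there is a region $e$ with
$H\subseteq e^\circ\subseteq e\subseteq O$. In particular a region $r$
containing a point $p\in O$ can be \emph{shrunk} to a region
$r\cdot e\subseteq r\cap O$ that still contains $p$.

The sum $x+y$ is $x\cup y$, but the product $x\cdot y$ may be smaller than
$x\cap y$. The boundary of $x$ is $\partial x=x\cap x'$. By A3,
\[
\partial x\neq\emptyset\quad\text{iff}\quad x\in U .
\]
We say that $x=y$ \emph{near} $p$ if the two sets agree on a neighbourhood of
$p$. This relation is compatible with the Boolean operations. In particular
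the boundary of a Boolean combination of regions lies in the union of their
boundaries.

\begin{lemma}\label{lem:basic}
The following relations on $U$ belong to $\CRA(A)$:
\begin{enumerate}
\item[\rm(1)] $\TP(x,y)$: $x\le y$ and $x\cap\partial y\neq\emptyset$;
\item[\rm(2)] $\SP(x,y)$: $x\le y$ and $x\cap(y-x)=\emptyset$;
\item[\rm(3)] $\bJ(x,y)$: $\partial x\cap y^\circ=\emptyset$;
\item[\rm(4)] $\bB(x,y)$: $\partial x\subseteq\partial y$;
\item[\rm(5)] $\bS(x,y)$: $\partial x\subseteq y$ and $\partial y\subseteq x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\TP=\TPP\cup1'$ and $\SP=\bP-(\EC\circ\bP)$. Next,
$\bJ=-(\TP^\sim\circ\NTPP)$. Indeed, if $\TP(z,x)$ and $z\ll y$, then $z$
contains a point of $\partial x\cap y^\circ$. Conversely, given such a point,
we obtain $z$ by shrinking $x$ into $y^\circ$. Finally, $\bJ\circ\ECD$
expresses $\partial x\subseteq y$. Hence $\bB=\bJ\cap(\bJ\circ\ECD)$ and
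$\bS=(\bJ\circ\ECD)\cap(\bJ\circ\ECD)^\sim$.
\end{proof}

The relation $\SP$ is the reflexive form of Mormann's separable proper part
relation \cite{Mor03}.

\section{Thin subsets of boundaries}

This section introduces a strong form of nowhere density. We show that long
sequences of boundaries, each thin in the preceding one, make the CRA large.
We then find a relation in the CRA that forces certain exceptional sets to be
thin.

\begin{defi}
Let $Z\subseteq F$ be closed subsets of $X$. We call $Z$ \emph{thin in} $F$
if every region that meets $Z$ also meets $F\setminus Z$.
\end{defi}

Thinness is preserved when $Z$ is replaced by a smaller closed set or $F$ by
a larger one.

\begin{lemma}\label{lem:thin}
A closed set $Z\subseteq F$ is thin in $F$ iff $r\cap(F\setminus Z)$ is dense
in $r\cap F$ for every region $r$. A finite union of sets thin in $F$ is thin
in $F$.
\end{lemma}

\begin{proof}
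Let $Z$ be thin, let $p\in r\cap Z$, and let $O$ be an open neighbourhood of
$p$. Shrinking $r$ into $O$ shows that $r\cap O$ meets $F\setminus Z$. The
converse is immediate. The second assertion follows because a finite
intersection of dense open subsets of $r\cap F$ is dense.
\end{proof}

\subsection{Towers}

\begin{defi}
A \emph{tower of height} $k$ is a sequence $t_0,\dots,t_k$ in $U$ such that
$\partial t_{j+1}$ is a thin subset of $\partial t_j$ for $0\le j<k$.
\end{defi}

Define relations in $\CRA(A)$ by
\[
\bR_0=\bP,\qquad \bR_{n+1}=\bP\cap(\bB^\sim\circ\bR_n\circ\ECD).
\]
Thus $\bR_n(v,x)$ holds iff there are $v=v_0,v_1,\dots,v_n$ in $U$ with
$\partial v_0\supseteq\dots\supseteq\partial v_n$, where $v_i\le x$ for even
$i$ and $v_i\le x'$ for odd $i$. These relations decrease with $n$.

\begin{prop}\label{prop:tower}
If $A$ has a tower of height $k\ge1$, then
$\bR_0\supsetneq\bR_1\supsetneq\dots\supsetneq\bR_k$.
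\end{prop}

\begin{proof}
Once two consecutive terms agree, the sequence is constant. So it suffices to
show $\bR_{k-1}\neq\bR_k$.

Let $t_0,\dots,t_k$ be a tower. Put $B_j=\partial t_j$ and
$B_{k+1}=\emptyset$. For $-1\le j\le k$ let $w_j=(t_{j+1}+\dots+t_k)'$, so
that $w_k=1$. For $0\le j\le k$ let
\[
u_j=t_j\cdot w_j,\qquad F_j=w_j\cap B_j,\qquad G_j=F_j\setminus B_{j+1},
\]
and put $F_{k+1}=\emptyset$. Then $w_j$ is the disjoint Boolean sum of $u_j$
and $w_{j-1}$, so $w_{-1},u_0,\dots,u_k$ have pairwise product $0$.

Since $\partial w_j\subseteq B_{j+1}$, we have $w_j=1$ near any $p\in G_j$.
So $u_j=t_j$ and $w_{j-1}=t_j'$ near $p$, which gives
$p\in u_j\cap w_{j-1}$. By Lemma~\ref{lem:thin}, $G_j$ is dense in $F_j$.
Therefore
\[
F_j\subseteq u_j\cap w_{j-1}\subseteq\partial u_j\subseteq w_j\cap B_j=F_j .
\]
It follows that $\partial u_j=F_j$ and that
$F_0\supseteq F_1\supseteq\dots\supseteq F_k=B_k\neq\emptyset$. In particular
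each $u_j$ is in $U$. Let $x$ be the sum of the $u_j$ with $j$ even. As
$u_0\le x$ and $w_{-1}\le x'$, we have $F_0\subseteq\partial x$, and so
$x\in U$. The sequence $u_1,\dots,u_k$ shows that $\bR_{k-1}(u_1,x')$.

\smallskip
\emph{Claim.} Let $1\le j\le k$, and let $v$ be a region below $x$ or below
$x'$. If $v\cdot u_j=0$ and $\partial v\subseteq F_j$, then
$\partial v\subseteq F_{j+1}$.

\smallskip
Suppose that $p\in\partial v\cap G_j$. Since $w_j=1$ near $p$, the point $p$
lies in $v\cdot w_j=v\cdot w_{j-1}$. This region therefore meets $B_j$, and
by thinness it contains a point $q\in B_{j-1}\setminus B_j$. Now
$q\in F_{j-1}\subseteq\partial x$. Since $v$ lies below $x$ or below $x'$,
the point $q$ is not interior to $v$. So $q\in\partial v\subseteq B_j$, a
contradiction. Hence
$\partial v\subseteq w_j\cap B_{j+1}\subseteq F_{j+1}$, as claimed.

\smallskip
Now suppose that $v_0=u_1,v_1,\dots,v_k$ witness $\bR_k(u_1,x')$. Then $v_j$
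and $u_j$ lie on opposite sides of $x$, so $v_j\cdot u_j=0$. Starting from
$\partial v_0=F_1$, the claim gives $\partial v_j\subseteq F_{j+1}$ for
$j=1,\dots,k$. Thus $\partial v_k=\emptyset$, which contradicts $v_k\in U$.
\end{proof}

\subsection{Singular points of a pair}

For $x,y\in U$ put $E(x,y)=\partial x\cap\partial y$. A point $p\in E(x,y)$
is \emph{plain} if $y=x$ near $p$ or $y=x'$ near $p$. Otherwise it is
\emph{singular}. The singular points form a closed set $Z(x,y)$. Neither
$E(x,y)$ nor $Z(x,y)$ changes if the arguments are exchanged or complemented.

We do not know how to express $Z(x,y)=\emptyset$ in the CRA of an arbitrary
model, but an approximation will suffice. Let
\begin{align*}
\bV&=-\bigl(\bP^\sim\circ((\bP^\sim\circ\TP)-(\SP^\sim\circ\TP))\bigr),\\
\bL&=\ECD\circ\SP\circ\ECD\circ\bV .
\end{align*}
In words, $\bV(m,y)$ says that whenever $z\le m$ and $z\cdot y$ meets
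$\partial y$, there is $v$ with $\SP(v,z)$ and $\TP(v,y)$. The relation
$\bL(x,y)$ says that $\bV(m,y)$ holds for some $m\in U$ with $m\le x$ and
$x-m\subseteq x^\circ$.

Let $\bK(x,y)$ mean that $\bL(u,v)$ and $\bL(v,u)$ hold for all
$u\in\{x,x'\}$ and $v\in\{y,y'\}$. Since $\ECD\in\CRA(A)$, the symmetric
relation $\bK$ belongs to $\CRA(A)$.

\begin{prop}\label{prop:K}
Let $x,y\in U$.
\begin{enumerate}
\item[\rm(1)] If $Z(x,y)=\emptyset$, then $\bK(x,y)$.
\item[\rm(2)] If $\bK(x,y)$, then $Z(x,y)$ is thin in $E(x,y)$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) By the symmetries of the hypothesis, it is enough to prove $\bL(x,y)$.
Near a point of $\partial x$, the region $y$ equals one of $0,1,x,x'$, so one
of $x\cdot y$ and $x\cdot y'$ vanishes there. Hence the closed set
$H=(x\cdot y)\cap(x\cdot y')$ lies in $x^\circ$. Choose a region $e$ with
$H\subseteq e^\circ\subseteq e\subseteq x^\circ$, and put $m=x-e$. Then
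$x-m=e$ and $m\cap H=\emptyset$. Also $m\in U$, because
$\partial x\subseteq m\le x$. For $z\le m$ we have
\[
(z\cdot y)\cap(z\cdot y')\subseteq m\cap H=\emptyset .
\]
So if $z\cdot y$ meets $\partial y$, then $v=z\cdot y$ satisfies $\SP(v,z)$
and $\TP(v,y)$. This proves $\bV(m,y)$.

(2) Write $E=E(x,y)$. We first deduce the following from $\bL(x,y)$:
\begin{equation}\label{eq:avoid}
\text{if a region $r\le x\cdot y$ meets $E$, then it meets
$E\setminus(x\cdot y')$.}
\end{equation}
Let $m$ witness $\bL(x,y)$. The closed set $x-m$ misses $E$, so after
shrinking $r$ around a point of $E$ we may assume $r\cap(x-m)=\emptyset$.
Then $r\le m$. Put $z=r+m\cdot y'$. We have $z\le m$, and $z\cdot y=r$ meets
$\partial y$. Hence there is $v$ with $\SP(v,z)$ and $\TP(v,y)$. Pick
$q\in v\cap\partial y$.

Since $v\le r$, we have $q\in r$ and $q\notin x-m$. Since
$m\cdot y'\le z-v$, we have $q\notin m\cdot y'$. So $q\notin x\cdot y'$. But
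$q\in y'$, and therefore $q\in x'\cdot y'$. Thus $q\in\partial x$, which
proves (\ref{eq:avoid}).

Now let $r$ be any region meeting $E$. One of its products with $x\cdot y$,
$x\cdot y'$, $x'\cdot y$, $x'\cdot y'$ meets $E$. By symmetry we may assume
$r\le x\cdot y$. By (\ref{eq:avoid}) we can shrink $r$ so that it still meets
$E$ and misses $x\cdot y'$. Applying (\ref{eq:avoid}) with $x$ and $y$
exchanged, we find a point of $r\cap E$ lying in neither $x\cdot y'$ nor
$x'\cdot y$. Near this point $x=y$, so it is plain.
\end{proof}

\section{Moves on pairs of regions}

Put $\bQ=\bJ\cap\bJ^\sim\cap\bK$. We allow two kinds of move between pairs
belonging to $\bJ$.
\begin{itemize}
\item A \emph{slide} replaces $(x,y)$ by $(x,z)$, provided that both pairs
are in $\bJ$ and $\bS(y,z)$ holds.
\item A \emph{swap} replaces $(x,y)$ by $(y,x)$, provided that $\bQ(x,y)$
holds.
\end{itemize}
Let $\bT_n$ be the set of pairs obtainable by $n$ moves from a pair of the
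form $(z,z)$. Then
\[
\bT_0=1',\qquad
\bT_{n+1}=\bigl(\bJ\cap(\bT_n\circ\bS)\bigr)\cup\bigl(\bQ\cap\bT_n^\sim\bigr),
\]
so $\bT_n\in\CRA(A)$. Since $\bS$ is reflexive, these relations increase with
$n$. A pair is \emph{reachable} if it belongs to some $\bT_n$.

\begin{lemma}\label{lem:E}
A move does not change the set $E(x,y)$.
\end{lemma}

\begin{proof}
This is clear for a swap. For a slide from $(x,y)$ to $(x,z)$, let
$p\in\partial x\cap\partial y$. Then $p\in z$ by $\bS(y,z)$, and
$p\notin z^\circ$ by $\bJ(x,z)$. So $p\in E(x,z)$. The other inclusion is
symmetric.
\end{proof}

\subsection{Regions coded by words}

Fix $N\ge1$ and a chain $a_1\ll a_2\ll\dots\ll a_{2N-1}$ in $U$. Put $a_0=0$
and $a_{2N}=1$, and define the layers $\ell_s=a_{s+1}-a_s$ for $0\le s<2N$.
The sets $\partial a_1,\dots,\partial a_{2N-1}$ are nonempty and pairwise
disjoint. Near a point of $\partial a_s$ we have $\ell_{s-1}=a_s$ and
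$\ell_s=a_s'$, and all other layers vanish.

For a word $\sigma\in\{+,-\}^N$ define
\[
x_\sigma=\sum_{\sigma_i=+}\ell_{2i-1}+\sum_{\sigma_i=-}\ell_{2i-2}.
\]
We identify the signs with $\pm1$. The sets of \emph{repeats} and
\emph{valleys} of $\sigma$ are
\[
\Rep(\sigma)=\{i<N:\sigma_i=\sigma_{i+1}\},\quad
\Val(\sigma)=\{i<N:(\sigma_i,\sigma_{i+1})=(-,+)\}.
\]
Call $\sigma$ and $\tau$ \emph{compatible} if
$\Rep(\sigma)\subseteq\Val(\tau)$ and $\Rep(\tau)\subseteq\Val(\sigma)$.

Put $E=\bigcup_{i=1}^N\partial a_{2i-1}$. Near a point of
$\partial a_{2i-1}$ we have
\begin{equation}\label{eq:local}
x_\sigma=a_{2i-1}'\ \text{ if }\sigma_i=+,\qquad
x_\sigma=a_{2i-1}\ \text{ if }\sigma_i=- .
\end{equation}
The two layers at $\partial a_{2i}$ are $\ell_{2i-1}$ and $\ell_{2i}$.
Exactly one of them is a summand of $x_\sigma$ if $i$ is a repeat, neither is
if $i$ is a valley, and both are otherwise. Hence
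\[
\partial x_\sigma=E\cup\bigcup_{i\in\Rep(\sigma)}\partial a_{2i},
\]
and in particular $x_\sigma\in U$. Moreover $\partial a_{2i}$ misses
$x_\sigma$ if $i\in\Val(\sigma)$, and lies in $x_\sigma$ otherwise.

\begin{lemma}\label{lem:words}
Let $\sigma,\tau,\rho\in\{+,-\}^N$.
\begin{enumerate}
\item[\rm(1)] If $\Rep(\sigma)\subseteq\Val(\tau)$, then
$\bJ(x_\sigma,x_\tau)$ and $E(x_\sigma,x_\tau)=E$.
\item[\rm(2)] If $\sigma$ and $\tau$ are compatible, then
$\bQ(x_\sigma,x_\tau)$.
\item[\rm(3)] If no index is a repeat of one of $\tau,\rho$ and a valley of
the other, then $\bS(x_\tau,x_\rho)$.
\item[\rm(4)] If $\Rep(\sigma)\subseteq\Val(\tau)\cap\Val(\rho)$, then a
sequence of slides leads from $(x_\sigma,x_\tau)$ to $(x_\sigma,x_\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (1) and (3) follow from the description of the boundaries just given.
By (\ref{eq:local}) every point of $E$ is plain for $(x_\sigma,x_\tau)$, so
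(2) follows from (1) and Proposition~\ref{prop:K}(1).

For (4), suppose that $\tau$ has a valley $s\notin\Rep(\sigma)$. Let $[g,s]$
be the maximal run of minus signs ending at $s$, and let $[s+1,h]$ be the
maximal run of plus signs starting at $s+1$. Change every sign in $[g,h]$,
and call the result $\tau^*$. The effect on consecutive pairs of signs is as
follows.
\begin{itemize}
\item At $s$, the pair $(-,+)$ becomes $(+,-)$.
\item The other indices in $[g,h-1]$ are repeats of both words.
\item At $g-1$ if $g>1$, and at $h$ if $h<N$, the pair $(+,-)$ becomes a
repeat.
\end{itemize}
No other pair changes. So $\Val(\tau^*)=\Val(\tau)\setminus\{s\}$, and by (1)
and (3) the passage from $(x_\sigma,x_\tau)$ to $(x_\sigma,x_{\tau^*})$ is a
slide.

Slides are reversible. Repeating this step for $\tau$ and for $\rho$, we may
therefore assume $\Val(\tau)=\Val(\rho)=\Rep(\sigma)$. By (3), one more slide
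completes the sequence.
\end{proof}

\begin{prop}\label{prop:reach}
If $N=5h$, then there are compatible words $\sigma,\tau$ such that
$\sum_i\sigma_i=h$ and $(x_\sigma,x_\tau)$ is reachable.
\end{prop}

\begin{proof}
Define signs $f_i$ for $i\in\mathbb Z$ as follows. For $i\ge1$ let
$f_i=(-1)^{i+1}$. For $i\le0$ let $f$ have period five, with
\[
(f_{-4},f_{-3},f_{-2},f_{-1},f_0)=(+,+,-,+,-).
\]
Then $f_l=f_{l+1}$ only for $l=-4,-9,-14,\dots$, and for each such $l$
\begin{equation}\label{eq:context}
(f_{l-4},\dots,f_{l+5})=(+,-,+,-,+,+,-,+,-,+).
\end{equation}
For $j\ge0$ define the word $\sigma^j$ by $\sigma^j_i=f_{i-2j}$,
$1\le i\le N$.

Let $d\in\{1,2\}$. We check that $\sigma^j$ and $-\sigma^{j+d}$ are
compatible. If $i$ is a repeat of $\sigma^j$, put $l=i-2j$. By
(\ref{eq:context}), the entries of $-\sigma^{j+d}$ at $i,i+1$ are
$(-f_{l-2d},-f_{l-2d+1})=(-,+)$. If $i$ is a repeat of $-\sigma^{j+d}$, put
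$l=i-2j-2d$. The entries of $\sigma^j$ at $i,i+1$ are then
$(f_{l+2d},f_{l+2d+1})=(-,+)$.

The word $\sigma^0$ has no repeats, so it is compatible with itself. Hence
consecutive words are compatible in the list
\[
\sigma^0,\ \sigma^0,\ -\sigma^2,\ \sigma^1,\ -\sigma^3,\ \sigma^2,\
-\sigma^4,\ \sigma^3,\ \dots
\]
Let $\tau,\sigma,\rho$ be three consecutive words. By Lemma~\ref{lem:words},
slides lead from $(x_\sigma,x_\tau)$ to $(x_\sigma,x_\rho)$, and a swap then
gives $(x_\rho,x_\sigma)$. Starting from $(x_{\sigma^0},x_{\sigma^0})$, we
see that $(x_\sigma,x_\tau)$ is reachable whenever $\sigma$ immediately
follows $\tau$ in the list. For $2j\ge N$, the word $\sigma^j$ consists of
$h$ full periods, each with sum $1$. Take it as $\sigma$.
\end{proof}

\subsection{The winding number}

We keep the chain and the notation of Section 4.1. The next result shows that
if a word with large sum is reached in few moves, then a new region with a
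thin boundary exists.

\begin{prop}\label{prop:cut}
Let $\sigma,\tau$ be compatible. Suppose that $(x_\sigma,x_\tau)\in\bT_n$ and
$\sum_i\sigma_i>2n+1$. Then there is a region $t$ with
$a_1\le t\le a_{2N-1}$ such that $\partial t$ is a thin subset of $E$.
\end{prop}

\begin{proof}
Fix a sequence of $n$ moves leading from a pair $(z,z)$ to
$(x_\sigma,x_\tau)$. By Lemmas~\ref{lem:E} and \ref{lem:words}(1), every pair
$(x,y)$ in the sequence has $E(x,y)=E$. Let $Z$ be the union of the sets
$Z(x,y)$ over the pairs at which a swap is made. By
Proposition~\ref{prop:K}(2) and Lemma~\ref{lem:thin}, $Z$ is thin in $E$.

Let $A_0$ be the finite subalgebra generated by the $a_s$ and the regions in
the sequence. A \emph{walk} is a sequence
\[
u_0,\,p_1,\,u_1,\,\dots,\,p_m,\,u_m\qquad(m\ge0),
\]
where the $u_j$ are atoms of $A_0$ and
$p_j\in(u_{j-1}\cap u_j)\setminus Z$. For $x\in A_0$ and an atom $u$, put
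$x[u]=1$ if $u\le x$, and $x[u]=0$ otherwise. Given a walk, define
\[
\Delta_j(x)=x[u_j]-x[u_{j-1}],\qquad
\omega(x)=\sum_{j:\,p_j\in E}\Delta_j(x).
\]
We call $\omega(x)$ the winding number of $x$ along the walk. Every
neighbourhood of $p_j$ meets the interiors of $u_{j-1}$ and $u_j$. So members
of $A_0$ that agree near $p_j$ have the same value of $\Delta_j$. In
particular $\Delta_j(x)=0$ if $p_j\notin\partial x$.

We follow the winding number of the first coordinate through the moves. At
the start $E=\partial z$. So $\omega(z)=z[u_m]-z[u_0]$, and
$|\omega(z)|\le1$. A slide does not change the first coordinate. Consider a
swap at $(x,y)$, and a step $j$ of the walk.
\begin{itemize}
\item Suppose $p_j\in E$. Since $p_j\notin Z$, we have $y=x$ or $y=x'$ near
$p_j$. In both cases $\Delta_j(x)+\Delta_j(y)=2\Delta_j(x\cdot y)$.
\item Suppose $p_j\notin E$. If $p_j\in\partial x$, then
$p_j\notin\partial y$, and $\bJ(x,y)$ gives $y=0$ near $p_j$. If
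$p_j\in\partial y$, then $\bJ(y,x)$ likewise gives $x=0$ near $p_j$.
Otherwise $p_j$ lies on neither boundary. In all three cases
$\Delta_j(x\cdot y)=0$.
\end{itemize}
Summing over the steps, we obtain
\[
\omega(x)+\omega(y)=2\bigl((x\cdot y)[u_m]-(x\cdot y)[u_0]\bigr),
\]
so $|\omega(y)|\le|\omega(x)|+2$. Consequently
$|\omega(x_\sigma)|\le2n+1$ along every walk.

Suppose that some walk has $u_0\le a_1$ and $u_m\le a_{2N-1}'$. For each $i$,
the numbers $\Delta_j(a_{2i-1}')$ then have sum $1$, and they vanish unless
$p_j\in\partial a_{2i-1}$. At the steps with $p_j\in\partial a_{2i-1}$,
(\ref{eq:local}) gives $\Delta_j(x_\sigma)=\sigma_i\Delta_j(a_{2i-1}')$.
Hence $\omega(x_\sigma)=\sum_i\sigma_i>2n+1$. So there is no such walk.

Let $t$ be the sum of the last atoms of all walks that start below $a_1$.
Then $a_1\le t\le a_{2N-1}$. A point $p\in\partial t$ lies in an atom below
$t$ and in an atom below $t'$. If $p\notin Z$, a walk to the first atom could
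be extended to the second, which is impossible. Thus $\partial t\subseteq Z$,
and $\partial t$ is thin in $E$.
\end{proof}

\section{The CRA of an arbitrary RCC model}

We now combine Sections 3 and 4.

\begin{lemma}\label{lem:grow}
Let $A$ be a strong model, represented as in Proposition~\ref{prop:dV}, in
which the sequence $\bT_n$ is eventually constant. For every $k\ge0$ and all
$b\ll c$ in $U$, there is a tower $t_0,\dots,t_k$ with $b\ll t_j\ll c$ for
all $j$.
\end{lemma}

\begin{proof}
Choose $M$ such that every reachable pair is in $\bT_M$, and put
$N=5(2M+2)$. We use induction on $k$. The case $k=0$ holds because $A$ is
strong.

Assume the assertion for $k$, and choose
$b=b_0\ll b_1\ll\dots\ll b_{2N-1}=c$. For $1\le s\le2N-1$ take a tower
$t^s_0,\dots,t^s_k$ with $b_{s-1}\ll t^s_j\ll b_s$. The boundaries of the
$s$th tower lie in $b_s^\circ\setminus b_{s-1}$, and these sets are disjoint
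for different $s$.

Let $t_j$ be the Boolean symmetric difference of $t^1_j,\dots,t^{2N-1}_j$.
Near a point of $\partial t^s_j$, each of the other terms is $0$ or $1$, so
$t_j$ equals $t_j^s$ or its complement. Hence
\[
\partial t_j=\bigcup_{s=1}^{2N-1}\partial t^s_j .
\]
For $j<k$, a region meeting $\partial t^s_{j+1}$ meets
$\partial t^s_j\setminus\partial t^s_{j+1}$, which is contained in
$\partial t_j\setminus\partial t_{j+1}$. So $t_0,\dots,t_k$ is a tower. Near
a point of $b$ all terms of $t_j$ equal $1$, and their number is odd. Near a
point of $c'$ they all equal $0$. Thus $b\ll t_j\ll c$.

The regions $a_s=t^s_k$ form a chain $a_1\ll\dots\ll a_{2N-1}$. For this
chain, Proposition~\ref{prop:reach} gives compatible words $\sigma,\tau$ with
$\sum_i\sigma_i=2M+2$ and $(x_\sigma,x_\tau)\in\bT_M$.
Proposition~\ref{prop:cut} then gives a region $t_{k+1}$ with
\[
b\ll a_1\le t_{k+1}\le a_{2N-1}\ll c
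\]
whose boundary is thin in $\bigcup_i\partial a_{2i-1}$. This union lies in
$\partial t_k$. So $t_0,\dots,t_{k+1}$ is the required tower.
\end{proof}

\begin{thm}\label{thm:main}
The contact relation algebra of every RCC model is infinite.
\end{thm}

\begin{proof}
Otherwise, by Lemma~\ref{lem:strong}, some strong model $A$ has a finite CRA.
Represent it as in Proposition~\ref{prop:dV}. The increasing sequence $\bT_n$
is eventually constant, and A5 provides $b\ll c$ in $U$. By
Lemma~\ref{lem:grow}, $A$ has towers of every height. By
Proposition~\ref{prop:tower}, the relations $\bR_n\in\CRA(A)$ are pairwise
distinct. This is a contradiction.
\end{proof}

\begin{coro}\label{cor:table}
Let $A$ be an RCC model. No finite JEPD set of relations on $U$ that refines
RCC8 has an extensional composition table.
\end{coro}

\begin{proof}
The unions of members of such a set would form a finite Boolean algebra of
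relations, closed under composition and containing $\bC$ and $1'$. Both $\bC$
and $1'$ are symmetric, so converses can be eliminated from any term built
from them. The finite algebra would therefore contain $\CRA(A)$.
\end{proof}

The next corollary extends to all models the incompleteness proved for
$\mathfrak B_\omega$ in \cite{LLY}.

\begin{coro}
The CRA of an RCC model is never complete as a Boolean algebra. No countable
RCC model is $\omega$-categorical.
\end{coro}

\begin{proof}
The CRA is countably infinite, whereas an infinite complete Boolean algebra
is uncountable. Its members are first-order definable, whereas an
$\omega$-categorical structure has only finitely many binary relations
definable without parameters, by the Ryll-Nardzewski theorem.
\end{proof}

\begin{remark}
Axiom A3 cannot be omitted from Theorem~\ref{thm:main}, as the example of
D\"untsch and Li \cite{DL13} shows. In our proof it guarantees, in
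particular, that the region found in Proposition~\ref{prop:cut} has nonempty
boundary.
\end{remark}

\section{Representations of the complemented closed disk algebra}

In this section $A$ is an arbitrary RCC model. We recall how the RCC11
relations classify a pair $x,y\in U$. Apart from $1'$ and $\ECD$, there is
$\PON$, which holds when $x\cdot y$, $x\cdot y'$, $x'\cdot y$ and
$x'\cdot y'$ are all nonzero. In the remaining cases exactly one of these
products is zero, and we call the pair \emph{nested}. The other eight
relations record which product vanishes and whether its two factors are in
contact. For $x\cdot y=0$ they are $\ECN$ and $\DC$. Complementing an
argument permutes the eleven relations.

A nonempty set $D\subseteq U$ \emph{represents} $\mathcal L$ if the RCC11
relations of $A$, restricted to $D$, compose exactly as the RCC11 {\bf CT}
prescribes. Such a set is closed under complementation, because
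$\ECD\circ\ECD=1'$. In these terms, Theorem 6.2 of \cite{LLY} says that the
disks and their complements represent $\mathcal L$ in $\RC(\mathbb R^2)$. We
use Theorem 5.1 of that paper: in every RCC model, the triangles of RCC11
relations realized by triples from $U$ are precisely those listed in the
table.

By an \emph{arc} we mean a closed arc of the circle
$\mathbb R\cup\{\infty\}$ with two distinct rational endpoints. Relations
between oriented arcs were studied by Balbiani and Osmani \cite{BO00}. The
next lemma uses the same configurations, taken up to reflection.

\begin{lemma}\label{lem:arcs}
The arcs represent $\mathcal L$ in the regular closed algebra of the circle.
\end{lemma}

\begin{proof}
We first show that the relations among any three regions $x,y,z$ of an RCC
model also hold among three arcs. We may complement or permute the regions.
Each of the eleven relations occurs between arcs, which settles the case
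where two of the regions are equal or complementary. Otherwise we count the
nested pairs.

\emph{No nested pair.} Take three arcs with pairwise interleaving endpoints.

\emph{One nested pair.} We may assume $x\cdot y=0$. Take non-overlapping arcs
for $x$ and $y$, with one common endpoint or none as required. Let the third
arc run from an interior point of the first to an interior point of the
second.

\emph{Two nested pairs.} We may assume $\PON(y,z)$, and that each of $y,z$ is
below $x$ or below $x'$. As they overlap, we may assume $y,z<x$. Inside an
arc for $x$ take two partially overlapping subarcs. Let the first reach one
end of that arc iff $\TPP(y,x)$, and let the second reach the other end iff
$\TPP(z,x)$.

\emph{Three nested pairs.} Again let each of $y,z$ be below $x$ or $x'$. If
$y<x$ and $z<x'$, then $y<x<z'$. If $y,z<x$, then $y+z\ne1$, so $y$ and $z$
are comparable or have product $0$. Up to symmetry we thus have either three
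pairwise non-overlapping regions or a chain $u<v<w$. In the first case, place
three arcs around the circle and close the gaps that correspond to contacts.
In the second case, if $\TPP(u,w)$, then also $\TPP(u,v)$ and $\TPP(v,w)$,
and we use three arcs with a common left endpoint. If $\NTPP(u,w)$, let the
arcs for $u,v$ share their left endpoint iff $\TPP(u,v)$, and let those for
$v,w$ share their right endpoint iff $\TPP(v,w)$. No other endpoints are
shared.

Thus arcs realize exactly the triangles in the table. Next, the RCC11
relation between two arcs determines their cyclic arrangement up to
reflection. By complementation it suffices to see this for $1'$, $\DC$,
$\ECN$ and $\PON$. The first two have one arrangement each, and the last two
have two arrangements each, which are mirror images.

Now let $\bT$ be listed in the cell of $\bR$ and $\bS$, where these letters
stand for RCC11 relations, and let $x,y$ be arcs with $\bT(x,y)$. Take arcs
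with $\bR(x_1,z_1)$, $\bS(z_1,y_1)$ and $\bT(x_1,y_1)$. After a reflection if
necessary, $x_1,y_1$ are arranged like $x,y$. Since the rationals are dense,
we can place an arc $z$ so that $x,y,z$ are arranged like $x_1,y_1,z_1$.
Hence $\bT\subseteq\bR\circ\bS$ on the arcs.
\end{proof}

\begin{thm}\label{thm:rep}
An RCC model contains a set representing $\mathcal L$ if and only if it
contains a family $(a_s)_{s\in\mathbb Q}$ in $U$ with $\NTPP(a_s,a_t)$
whenever $s<t$.
\end{thm}

\begin{proof}
If $D$ represents $\mathcal L$, then $\NTPP$ is a nonempty strict order on
$D$ with $\NTPP\circ\NTPP=\NTPP$. Repeated interpolation gives the family.

Conversely, given the family, send the arc $[s,t]$ to $a_t-a_s$, and send the
complementary arc to $(a_t-a_s)'$. Indices $s_1<\dots<s_m$ cut $1$ into the
layers
\[
a_{s_1},\quad a_{s_2}-a_{s_1},\quad\dots,\quad a_{s_m}-a_{s_{m-1}},\quad
a_{s_m}'.
\]
These are nonzero, and non-consecutive layers are disconnected. Consecutive
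layers are then in contact, by A3 for $a_{s_i}$ and A4. The corresponding
pieces of the circle have the same contacts, except that the first and last
also meet at $\infty$. An arc with endpoints among the $s_i$ contains both of
these pieces or neither, so this exception affects no contact between arcs.
Our map therefore preserves all RCC11 relations. By Lemma~\ref{lem:arcs} its
image represents $\mathcal L$.
\end{proof}

In particular every strong model contains a representation of $\mathcal L$.
The model $\mathfrak B_\omega$ contains none, because there
$\bigcap_n\NTPP^n=\emptyset$ \cite[Theorem 3.1]{LLY}.

Call $D\subseteq U$ \emph{closed under sums} if $x+y\in D\cup\{1\}$ for all
$x,y\in D$.

\begin{thm}\label{thm:sums}
Let $D\subseteq U$ be nonempty and closed under complementation and sums.
Suppose that each member of $D$ is disconnected from some member of $D$. Then
the relation algebra on $D$ generated by contact is infinite. In particular,
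no set representing $\mathcal L$ in an RCC model is closed under sums.
\end{thm}

\begin{proof}
The set $D\cup\{0,1\}$ is a Boolean subalgebra of $A$. It inherits A1--A4,
and it satisfies A5 by hypothesis. So Theorem~\ref{thm:main} applies. A set
representing $\mathcal L$ is closed under complementation and satisfies
$1'\subseteq\DC\circ\DC$, while contact generates a finite algebra on it. It
therefore cannot be closed under sums.
\end{proof}

\section{Summary and outlook}

We have shown that every RCC model has an infinite contact relation algebra.
So the refinement proposed in \cite{BIC97} cannot succeed for RCC8 even in a
single, specially chosen model. For domains that are only required to be
closed under complementation the situation is different. The complemented
closed disk algebra is represented inside an RCC model exactly when the model
has a dense $\NTPP$-chain.

Our argument shows that the CRA is not complete, but it says little else
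about its Boolean structure. It would be interesting to know for which RCC
models the CRA is atomic, and whether it can have only countably many
ultrafilters. We also do not know whether there is a strong model in which
the sequence $\bT_n$ is eventually constant.

\begin{thebibliography}{99}
\bibitem{Mor03} T. Mormann, The contact algebra of the Euclidean plane has
infinitely many elements, manuscript, PhilArchive record MORTCA.
\end{thebibliography}

\end{document}
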